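\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{fed}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exa}[teo]{Example}
\newtheorem{nota}[teo]{Notation}
\newtheorem{prob}[teo]{Problem}

\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\I{\mathbb{I}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\spn}{span}
\def\EOE{\hfill$\triangle$}
\def\pausa{\medskip\noindent}

\title{The optimal worst-case delay of subspace expansions\\ behind block Krylov subspaces}
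\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a square matrix $A$, an $A$-invariant subspace $\cX$ of dimension $d$, and a search space of initial dimension $r\geq d$ that is enlarged, in each step, by applying $A$ to at most $b\leq r$ of its vectors. For $b=d$ it is known that one step can be chosen to minimize all the principal angles with $\cX$ at once. We ask how close a single sequence of steps, chosen with full knowledge of $A$ and $\cX$, can be to optimal at all times at once. We show that there is always a sequence that, for every $k\geq1$, approximates $\cX$ in every principal angle at least as well as the $k$-th block Krylov subspace after at most $\kappa\cdot(k+b-1)$ steps, where
\[
\kappa=\min_{0<\zeta\leq 1}\ \frac{1+\zeta+\dots+\zeta^{r-1}}{\zeta^{d}\,(1+\zeta+\dots+\zeta^{b-1})}\,.
\]
For general matrices this factor is best possible, for all $r$, $d$ and $b$. If $b=d$, it equals $r/d$ for $r\leq 3d$ and tends to $4$ as $r\to\infty$. For Hermitian matrices we prove that the limit of $\kappa$ as $r\to\infty$ is the best factor that does not depend on $r$, however large the spectral gap is. In contrast, the step-wise optimal sequence admits no finite factor, already for Hermitian matrices with $d=1$ and $r=2$.
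\end{abstract}

\noindent MSC(2020) subject classification: 65F15, 15A18, 90B35.

\section{Introduction}

Many methods for large eigenvalue problems work with a growing search space. Given $A\in\C^{n\times n}$ and an initial subspace $\cV\subset\C^n$ of dimension $r$, they construct
\begin{equation}\label{eq intro}
\cV_0=\cV\,,\qquad \cV_t=\cV_{t-1}+A(\cW_t)\quad\text{with}\quad \cW_t\subset\cV_{t-1}\,,
\end{equation}
and extract from $\cV_t$ an approximation of an invariant subspace $\cX$ of dimension $d\leq r$. The choice $\cW_t=\cV_{t-1}$ produces the block Krylov subspaces $\cK_t$, at the price of $r$ matrix-vector products per step. If fewer products are allowed, then one has to decide which vectors to multiply.

\pausa
Ye \cite{Ye08} and Jia \cite{Jia22} determined the best decision for one step when $d=1$. Arrieta Zuccalli, Massey and Stojanoff \cite{AMS} solved the block problem: there is a choice of $\cW_t$ with $\dim\cW_t\leq d$ that minimizes simultaneously all the principal angles $\Theta(\cX,\cV_t)$. This choice depends on $\cX$, and it is meant as a benchmark for computable methods such as those in \cite{AMS,Jia22,LS07}. They also proved that iterating it gives linear convergence for Hermitian $A$, when $\cX$ corresponds to the $d$ largest eigenvalues, these are separated from the rest, and $\cX\cap\cV^\perp=\{0\}$. As they observe in \cite[Section 3.3]{AMS}, the optimality holds only step by step, so other sequences might do better in the long run.

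\pausa
Here we study whole sequences as in Eq.~\eqref{eq intro}. If the number $k$ of steps is fixed in advance, the problem is easy: by Horner's rule, $d$ products per step are enough to get $\Theta(\cX,\cV_k)=\Theta(\cX,\cK_k)$, which cannot be improved. But the sequence that achieves this depends on $k$, while an iterative method should be good whenever it is stopped. This suggests the following question, which we have not found in the literature. \emph{One expansion is optimal for all angles at once. Is one sequence of expansions optimal for all times at once? If not, by how much must it fall behind?}

\pausa
We determine the answer in the worst case, for any bound $\dim\cW_t\leq b$ with $1\leq b\leq r$. Let $\tau(k)$ be the first $t$ such that $\Theta(\cX,\cV_t)\leq\Theta(\cX,\cK_k)$, and let $\kappa=\kappa(r,d,b)$ be the constant displayed in the abstract. We show that for all $A$, $\cX$ and $\cV$ there is a sequence with
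\[
\tau(k)\leq\kappa\cdot(k+b-1)\quad\text{for every}\quad k\geq1\,.
\]
We also show that no estimate $\tau(k)\leq c\,k+C$ with $c<\kappa$ can be achieved for all matrices, even if the angles are only required to match up to a constant factor. In the setting $b=d$ of \cite{AMS} there are two regimes. For $r\leq3d$ we get $\kappa=r/d$, which is the factor obtained by building the full block Krylov subspace $d$ vectors at a time; thus, in the worst case, knowing $\cX$ does not improve the factor. For $r>3d$ knowing $\cX$ does help, and $\kappa$ stays below $4$ no matter how large $r$ is. The number $4$ is the best factor independent of $r$ even for positive definite matrices with an arbitrarily large spectral gap. The step-wise optimal sequence is far from these bounds: for a Hermitian matrix with $d=1$ and $r=2$, it may need $n-3$ steps to capture an eigenvector that can be captured in two.

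\pausa
The closest earlier results belong to scheduling theory. An algorithm that must be told its running time in advance can be made interruptible by restarting it with doubled running times. This costs a factor $4$ \cite{RZ91}, which is optimal \cite{ZCC03}; the same constant governs nested solutions of the $k$-median problem \cite{CKNY08}. For $d$ independent problems on $b$ processors the optimal factor is $\frac db(1+\frac bd)^{1+d/b}$, by the work of Bernstein, Finkelstein and Zilberstein \cite{BFZ03} and of L\'opez-Ortiz, Angelopoulos and Hamel \cite{LAH14}. This number is the limit of $\kappa$ as $r\to\infty$. From these works we borrow the use of geometric round-robin schedules, and the reduction of lower bounds to linear inequalities for sequences, in the manner of Gal \cite{Gal80}. Their theorems do not apply to our problem, for three reasons. Different runs of Horner's rule share their lower levels, and this is what makes $\kappa$ depend on $r$. The $d$ principal angles are not $d$ independent problems. Finally, a general sequence as in Eq.~\eqref{eq intro} does not split into runs at all. We deal with the last point through the degrees of the minors of polynomial matrices, a tool familiar from realization theory \cite{Kai80}.

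\pausa
Like the optimal expansions in \cite{AMS,Jia22,Ye08}, the sequence that we construct for $r>2d+b$ depends on $\cX$; it is a benchmark, not a numerical method. The lower bounds, on the other hand, apply to every method of the form \eqref{eq intro} with $\dim\cW_t\leq b$, computable or not. We do not determine the best factor for Hermitian matrices with a fixed $r$.

\pausa
Section \ref{sec prelim} fixes the notation. Section \ref{sec main} contains the statements of the main results, which are proved in Section \ref{sec proofs} from several technical results. Section \ref{sec exa} treats the step-wise optimal sequence and lists some values of $\kappa$. The technical results are proved in Section \ref{sec app}.

\section{Preliminaries}\label{sec prelim}

\noindent{\bf Notation and terminology}. We write $\I_n=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The range of a matrix $Y$ is $R(Y)$, the orthogonal projection onto a subspace $\cE$ is $P_\cE$, and $\|\cdot\|$ stands for the Euclidean norm and for the operator norm. For $m\in\N$ we set
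\[
[m]_\zeta=1+\zeta+\dots+\zeta^{m-1}\,.
\]

\pausa
{\bf Principal angles}. Fix $\cX\subset\C^n$ with $\dim\cX=d$, and let $\dim\cE\geq d$. The principal angles $0\leq\theta_1(\cX,\cE)\leq\dots\leq\theta_d(\cX,\cE)\leq\pi/2$ are those whose squared cosines are the eigenvalues of $P_\cX P_\cE|_\cX$. They form the diagonal matrix $\Theta(\cX,\cE)$. For arbitrary subspaces $\cE,\cE'$ we write
\[
\cE\preceq\cE'\quad\text{if}\quad\|P_\cE\,x\|\leq\|P_{\cE'}\,x\|\quad\text{for every}\quad x\in\cX\,.
\]
This holds when $\cE\subset\cE'$. If both dimensions are at least $d$, then $\cE\preceq\cE'$ implies $\Theta(\cX,\cE')\leq\Theta(\cX,\cE)$, by Weyl's monotonicity principle. Also,
\begin{equation}\label{eq same}
P_\cS(\cX)\subset\cM\subset\cS\quad\implies\quad P_\cM\,x=P_\cS\,x\ \text{ for }x\in\cX\quad\implies\quad\cS\preceq\cM\,.
\end{equation}
Finally, for $\eta\geq0$, we have $\tan\theta_d(\cX,\cE)\leq\eta$ if and only if there is a linear map $G:\cX\to\cE$ such that
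\begin{equation}\label{eq tan}
P_\cX\,Gx=x\quad\text{and}\quad\|Gx-x\|\leq\eta\,\|x\|\quad\text{for every}\quad x\in\cX\,.
\end{equation}
Indeed, Eq.~\eqref{eq tan} gives $\|P_\cE x\|\geq|\langle Gx,x\rangle|/\|Gx\|\geq(1+\eta^2)^{-1/2}$ for unit $x\in\cX$. Conversely, if $Q=P_\cX P_\cE|_\cX\geq(1+\eta^2)^{-1}I$, then $G=P_\cE Q^{-1}$ satisfies Eq.~\eqref{eq tan}, because $\|Gx\|^2=\langle Q^{-1}x,x\rangle$.

\section{Main results}\label{sec main}

Section \ref{sec main1} settles the case of a prescribed number of steps and formulates the problem for all times. We solve that problem for general matrices in Section \ref{sec main2}, and turn to Hermitian matrices in Section \ref{sec main3}.

\subsection{Optimal expansions in several steps}\label{sec main1}

\begin{nota}\label{nota1} The following data are used throughout.
\begin{enumerate}
\item Integers $r,d,b$ with $1\leq d\leq r$ and $1\leq b\leq r$.
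\item An \emph{instance} is a triple $(A,\cX,\cV)$, where $A\in\C^{n\times n}$ for some $n$, $\cX$ is an $A$-invariant subspace with $\dim\cX=d$, and $\cV\subset\C^n$ is a subspace with $\dim\cV=r$.
\item Its block Krylov subspaces are $\cK_k=\cV+A(\cV)+\dots+A^k(\cV)$, for $k\geq0$. \EOE
\end{enumerate}
\end{nota}

\begin{fed}
A \emph{$b$-expansion} is a sequence $(\cV_t)_{t\geq0}$ as in Eq.~\eqref{eq intro} with $\dim\cW_t\leq b$ for all $t\geq1$. Its \emph{catch-up times} are
\[
\tau(k)=\min\{t\geq0:\ \Theta(\cX,\cV_t)\leq\Theta(\cX,\cK_k)\}\quad\text{for}\quad k\geq1\,,
\]
where $\min\emptyset=\infty$. \EOE
\end{fed}

\noindent
Equivalently, $\cV_0=\cV$, $\cV_{t-1}\subset\cV_t\subset\cV_{t-1}+A(\cV_{t-1})$ and $\dim\cV_t\leq\dim\cV_{t-1}+b$. Hence both the theoretical and the computable algorithms of \cite{AMS} produce $d$-expansions. The next elementary observation extends the one-step identity in \cite[Corollary 3.4]{AMS}.

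\begin{pro}\label{pro horner}
With Notation \ref{nota1}, let $b\geq d$ and $k\geq1$. Every $b$-expansion satisfies $\Theta(\cX,\cV_k)\geq\Theta(\cX,\cK_k)$, and some $b$-expansion, depending on $k$, attains equality.
\end{pro}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\noindent
So, for $b\geq d$, a $b$-expansion is optimal at all times exactly when $\tau(k)\leq k$ for every $k$. We measure the unavoidable delay as follows.

\begin{prob}\label{prob1}
Given $r,d,b$, find the least $c$ for which there is a constant $C$ such that every instance has a $b$-expansion with $\tau(k)\leq c\,k+C$ for all $k\geq1$. \EOE
\end{prob}

\subsection{The optimal delay for general matrices}\label{sec main2}

The two theorems below show that the solution of Problem \ref{prob1} is
\begin{equation}\label{eq kappa}
\kappa(r,d,b)=\min_{0<\zeta\leq1}\ \frac{[r]_\zeta}{\zeta^d\,[b]_\zeta}\,.
\end{equation}
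The minimum exists, since the quotient tends to $\infty$ as $\zeta\to0$.

\begin{teo}\label{teo upper}
With Notation \ref{nota1}, every instance has a $b$-expansion such that
\[
\tau(k)\leq\kappa(r,d,b)\cdot(k+b-1)\quad\text{for every}\quad k\geq1\,.
\]
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\noindent
The converse involves only the largest angle, and it survives the loss of any constant factor in accuracy. Given $c>0$, $C\geq0$ and $M\geq1$, we say that an instance is \emph{$(c,C,M)$-hard} if $\cX\cap\cV^\perp=\{0\}$ and for every $b$-expansion there is some $k\geq1$ such that
\begin{equation}\label{eq hard}
\tan\theta_d(\cX,\cV_{\lfloor ck+C\rfloor})>M\,\tan\theta_d(\cX,\cK_k)\,.
\end{equation}
The first condition makes the tangents finite, and Eq.~\eqref{eq hard} implies that $\tau(k)>c\,k+C$.

\begin{teo}\label{teo lower}
With Notation \ref{nota1}, let $0<c<\kappa(r,d,b)$, $C\geq0$ and $M\geq1$. Then there is a $(c,C,M)$-hard instance. It can be chosen so that the (not necessarily Hermitian) matrix $A$ has spectrum $\{0,1\}$ and $\cX=\ker(A-I)$.
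\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\begin{pro}\label{pro kappa}
The constant in Eq.~\eqref{eq kappa} has the following properties.
\begin{enumerate}
\item $\kappa(r,d,b)\leq r/b$, with equality if and only if $r\leq2d+b$.
\item $\kappa(r,d,b)$ is strictly increasing in $r$, and its limit as $r\to\infty$ is
\[
\kappa_\infty(d,b)=\frac db\Big(1+\frac bd\Big)^{1+d/b}\,.
\]
In particular, $\kappa_\infty(d,d)=4$ and $\kappa_\infty(d,1)<e\,(d+1)$.
\end{enumerate}
\end{pro}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\begin{rem}
Let $b=d$. Since $\kappa(r,d,d)>1$ for $r>d$, any amount of oversampling produces instances in which no expansion is optimal at all times. The weaker bound $\tau(k)<4k$ needs only Proposition \ref{pro horner} and the doubling argument of \cite{RZ91}: run Horner's rule for $k=1,2,4,\dots$ in succession. Theorems \ref{teo upper} and \ref{teo lower} say exactly how much better one can do. \EOE
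\end{rem}

\begin{rem}
Theorem \ref{teo upper} makes no spectral assumption. It transfers every upper bound for $\Theta(\cX,\cK_k)$, for example those in \cite[Theorem 3.9]{AMS} that exploit oversampling, to one sequence with $\dim\cV_t\leq r+bt$. For $b=1$, the accuracy of $\cK_k$ is reached for every $k$ with fewer than $e\,(d+1)\,k$ products, whereas $\cK_k$ itself generally takes $r\,k$. \EOE
\end{rem}

\subsection{The Hermitian case}\label{sec main3}

One might hope that the delay disappears for the largest eigenvalues of a Hermitian matrix, at least if the spectral gap is large. It does not.

\begin{teo}\label{teo herm}
Let $d,b\geq1$ and $0<c<\kappa_\infty(d,b)$. There is $r_0=r_0(c,d,b)$ with the following property. For all $r\geq r_0$, $C\geq0$, $M\geq1$ and $\delta\in(0,1)$ there is a $(c,C,M)$-hard instance in which $A$ is Hermitian, $\cX=\ker(A-I)$, and all the other eigenvalues of $A$ lie in $(0,\delta)$.
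\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

\noindent
Together with Theorem \ref{teo upper}, this shows that the optimal factor for Hermitian instances also tends to $\kappa_\infty(d,b)$ as $r\to\infty$. We do not know whether it equals $\kappa(r,d,b)$ for every $r$.

\section{Proofs of the main results}\label{sec proofs}

We first dispose of the two propositions. The theorems rest on a description of expansions by vector polynomials and on some technical results, which we state as they are needed.

\begin{proof}[Proof of Proposition \ref{pro horner}]
By induction $\cV_t\subset\cK_t$, which gives the inequality. Choose $V\in\C^{n\times r}$ with $R(V)=\cV$, and $C_0,\dots,C_k\in\C^{r\times d}$ such that $Y=\sum_{i=0}^kA^iVC_i$ has range $P_{\cK_k}(\cX)$. Set $Y_0=VC_k$ and $Y_t=AY_{t-1}+VC_{k-t}$ for $t\in\I_k$, so that $Y_k=Y$. Take $\cW_t=R(Y_{t-1})$ for $t\in\I_k$, and $\cW_t=\{0\}$ afterwards. By induction $R(Y_t)\subset\cV_t$ for $t\leq k$, so this is a $b$-expansion. Since $P_{\cK_k}(\cX)\subset\cV_k\subset\cK_k$, Eq.~\eqref{eq same} gives the equality.
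\end{proof}

\begin{proof}[Proof of Proposition \ref{pro kappa}]
Let $f_r(\zeta)$ be the quotient in Eq.~\eqref{eq kappa}. Then $f_r(1)=r/b$ and
\[
f_r(e^{-2s})=e^{(2d+b-r)s}\ \frac{\sinh(rs)}{\sinh(bs)}\quad\text{for}\quad s>0\,.
\]
The last fraction is at least $r/b$, by the convexity of $\sinh$ on $[0,\infty)$, and it equals $r/b+O(s^2)$ as $s\to0$. This proves item 1.

The functions $f_r$ increase strictly with $r$ to $f_\infty(\zeta)=\zeta^{-d}(1-\zeta^b)^{-1}$, where $f_\infty(1)=\infty$. The minimum of $f_\infty$ is attained at $\zeta^b=d/(d+b)$ and equals $\kappa_\infty(d,b)$. If $c<\kappa_\infty(d,b)$, the nested compact sets $\{\zeta:f_r(\zeta)\leq c\}$ have empty intersection, so they are eventually empty. This proves item 2.
\end{proof}

\pausa
{\bf A polynomial model}. Let $\cF=\C[z]^r$ be the space of polynomials with coefficients in $\C^r$, with the Euclidean inner product of the coefficients. Let $\cF_k$ be the subspace of those of degree at most $k$, and let $Sp=(p-p(0))/z$ be the backward shift. Given an instance and $V\in\C^{n\times r}$ with $R(V)=\cV$, the \emph{evaluation map}
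\[
\Phi:\cF\to\C^n\,,\qquad\Phi\Big(\sum_iz^ic_i\Big)=\sum_iA^iVc_i\,,
\]
satisfies $\Phi(zp)=A\,\Phi(p)$ and $\Phi(\cF_k)=\cK_k$. A \emph{$b$-chain} is a sequence of subspaces $\cF_0=\cU_0\subset\cU_1\subset\dots\subset\cF$ such that
\[
S(\cU_t)\subset\cU_{t-1}\quad\text{and}\quad\dim\cU_t\leq\dim\cU_{t-1}+b\quad\text{for}\quad t\geq1\,.
\]

\begin{lem}\label{lem chains}
\begin{enumerate}
\item A sequence $(\cU_t)_{t\geq0}$ with $\cU_0=\cF_0$ is a $b$-chain if and only if $\cU_t=\cU_{t-1}+z\,\cZ_t$ for some subspaces $\cZ_t\subset\cU_{t-1}$ with $\dim\cZ_t\leq b$. In this case $\cU_{t+s}\subset\sum_{i=0}^sz^i\,\cU_t$ for $s,t\geq0$; in particular, $\cU_t\subset\cF_t$.
\item The $b$-expansions of an instance are exactly the images $(\Phi(\cU_t))_{t\geq0}$ of the $b$-chains.
\item Every sequence of $b$-chains has a subsequence that converges to a $b$-chain, in the sense that for each $t$ the orthogonal projections of $\cF_t$ onto the $t$-th subspaces converge.
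\end{enumerate}
\end{lem}
\begin{proof} See Section \ref{sec app chains}. \end{proof}

\pausa
{\bf Proof of the upper bound}. To match a given subspace in all the principal angles one generally needs $d$ new vectors. The first lemma shows that one vector from each member of an increasing sequence is enough, if we accept a lag of $d-1$ positions. The second one shows how fast such vectors can be produced.

\begin{lem}\label{lem lag}
Let $\cV\subset\cS_0\subset\cS_1\subset\dots\subset\C^n$ be subspaces, and let $\dim\cX=d$. There are vectors $y_j\in\cS_j$ such that
\[
\cS_j\preceq\cV+\spn\{y_0,\dots,y_{j+d-1}\}\quad\text{for every}\quad j\geq0\,.
\]
\end{lem}
\begin{proof} See Section \ref{sec app lag}. \end{proof}

\begin{lem}\label{lem schedule}
Let $(k_j)_{j\in\Z}$ and $(s_j)_{j\in\Z}$ be non-decreasing sequences of integers that vanish for $j<0$. Set $T_j=s_j+k_j$ and suppose that
\begin{equation}\label{eq handover}
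s_j+k_{j-r}=T_{j-b}\quad\text{for every}\quad j\in\Z\,.
\end{equation}
Given $p_j\in\cF_{k_j}$ for $j\geq0$, there is a $b$-chain such that $p_j\in\cU_{T_j}$ for every $j\geq0$.
\end{lem}
\begin{proof} See Section \ref{sec app chains}. \end{proof}

\begin{proof}[Proof of Theorem \ref{teo upper}]
Let $\zeta$ attain the minimum $\kappa$ in Eq.~\eqref{eq kappa}.

Suppose first that $\zeta=1$, so that $\kappa=r/b$. Let $e_1,\dots,e_r$ be the canonical basis of $\C^r$, and let $\cU_t$ be spanned by the first $r+bt$ terms of the list $e_1,\dots,e_r,ze_1,\dots,ze_r,z^2e_1,\dots$ Since $b\leq r$, this is a $b$-chain. Its image satisfies $\tau(k)\leq\lceil rk/b\rceil\leq\kappa\,(k+b-1)$.

Suppose now that $\zeta<1$. For $j\in\Z$ set $a_j=\lfloor\zeta^{-j}\rfloor$ and
\[
k_j=\sum_{i=0}^{b-1}a_{j-i}\,,\qquad s_j=\sum_{i=b}^{r-1}a_{j-i}\,,\qquad T_j=s_j+k_j=\sum_{i=0}^{r-1}a_{j-i}\,.
\]
These sequences are non-decreasing and vanish for $j<0$. Both sides of Eq.~\eqref{eq handover} equal $\sum_{i=b}^{r+b-1}a_{j-i}$. Moreover, for every $j\in\Z$,
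\begin{equation}\label{eq geom}
T_{j+d}\leq\zeta^{-j-d}\,[r]_\zeta=\kappa\,\zeta^{-j}\,[b]_\zeta\leq\kappa\,(k_j+b)\,.
\end{equation}
Apply Lemma \ref{lem lag} to $\cS_j=\cK_{k_j}$, and write $y_j=\Phi(p_j)$ with $p_j\in\cF_{k_j}$. Lemmas \ref{lem schedule} and \ref{lem chains} provide a $b$-expansion such that $y_j\in\cV_{T_j}$ for all $j\geq0$. Given $k\geq1$, let $j\geq0$ be the least index with $k_j\geq k$. Then
\[
\cK_k\subset\cK_{k_j}\preceq\cV+\spn\{y_0,\dots,y_{j+d-1}\}\subset\cV_{T_{j+d-1}}\,.
\]
Since $k_{j-1}\leq k-1$, Eq.~\eqref{eq geom} yields $\tau(k)\leq T_{j+d-1}\leq\kappa\,(k-1+b)$.
\end{proof}

\pausa
{\bf Proofs of the lower bounds}. The next lemma limits what any chain can produce in a given time. The proposition after it turns this limitation into the constant $\kappa$.

\begin{lem}\label{lem minors}
Let $(\cU_t)_{t\geq0}$ be a $b$-chain, let $m\leq r$ and let $p_i\in\cU_{t_i}$ for $i\in\I_m$. Every nonzero $m\times m$ minor $\Delta$ of the polynomial matrix $[\,p_1\ \cdots\ p_m\,]$ satisfies
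\[
\deg\Delta\leq b\,t+\sum_{i=1}^m(t_i-t)_+\quad\text{for every real}\quad t\geq0\,.
\]
\end{lem}
\begin{proof} See Section \ref{sec app chains}. \end{proof}

\begin{pro}\label{pro deadlines}
Let $m\geq\max\{b,d\}$, $0<c<\kappa(m,d,b)$ and $C\geq0$. For all sufficiently large $N$, there are no $\sigma_1,\dots,\sigma_N\in[0,\infty]$ with both of the following properties.
\begin{enumerate}
\item[\rm(a)] For every integer $d\leq k\leq N$, at least $d$ indices $\ell>k-d$ satisfy $\sigma_\ell\leq c\,k+C$.
\item[\rm(b)] For every $J\subset\I_N$ with $|J|\leq m$ and every real $t\geq0$,
\[
\sum_{\ell\in J}\ell\leq b\,t+\sum_{\ell\in J}(\sigma_\ell-t)_+\,.
\]
\end{enumerate}
\end{pro}
\begin{proof} See Section \ref{sec app seq}. \end{proof}

\noindent
Our hard instances contain a large penalty $\omega$, which forces all good approximations to come, in the limit, from a prescribed space of polynomials.

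\begin{lem}\label{lem penalty}
Let $\pi:\cF_D\to\C^d$, $E:\cF_D\to\C^{n_1}$ and $H:\cF_D\to\C^{n_2}$ be linear maps with $\ker E\cap\ker H=\{0\}$. Suppose that for each $\omega\in\N$ we have an instance in $\C^d\oplus\C^{n_1}\oplus\C^{n_2}$, with $\cX=\C^d\oplus\{0\}\oplus\{0\}$, whose evaluation map is given on $\cF_D$ by
\begin{equation}\label{eq penalty}
\Phi_\omega(p)=(\pi p,\ Ep,\ \omega\,Hp)\,.
\end{equation}
Let finitely many integers $0\leq t_k\leq D$ and numbers $\eta_k\geq0$ be given. Suppose that each of these instances has a $b$-expansion with $\tan\theta_d(\cX,\cV_{t_k})\leq\eta_k$ for all $k$. Then there are a $b$-chain $(\cU_t)_{t\geq0}$ and linear maps
\[
G_k:\C^d\to\cU_{t_k}\cap\ker H\quad\text{such that}\quad\pi\,G_k=I\quad\text{and}\quad\|E\,G_k\|\leq\eta_k\,.
\]
\end{lem}
\begin{proof} See Section \ref{sec app chains}. \end{proof}

\noindent
In the next two proofs, $x_1,\dots,x_d$ is the canonical basis of $\C^d$, extended periodically by $x_{\ell+d}=x_\ell$.

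\begin{proof}[Proof of Theorem \ref{teo lower}]
Take $N\geq d$ for which Proposition \ref{pro deadlines} holds with $m=r$. Set
\[
t_k=\lfloor ck+C\rfloor\,,\qquad D=\max\{N,t_N\}\,,\qquad\eps=\frac1{2MN}\,.
\]
For $\ell\in\I_N$ let $g_\ell=z^\ell\,(1,\ell,\dots,\ell^{r-1})^T$. Complete these polynomials to a basis $g_1,\dots,g_{N'}$ of $\cF_D$, in such a way that $g_{N+1},\dots,g_{N+r}$ are constant. For $p=\sum_\ell\alpha_\ell\,g_\ell$ define
\[
\pi p=\sum_{\ell=1}^{N'}\alpha_\ell\,x_\ell\,,\qquad Ep=(\eps^\ell\alpha_\ell)_{\ell\leq N}\,,\qquad Hp=(\alpha_\ell)_{\ell>N}\,.
\]
The map $\Phi_\omega$ in Eq.~\eqref{eq penalty} is injective, and its range is an algebraic complement of $\cX$ in $\C^{d+N'}$. Hence we can define $A$ by
\[
A|_\cX=I\quad\text{and}\quad A\,\Phi_\omega(p)=\Phi_\omega(zp\bmod z^{D+1})\quad\text{for}\quad p\in\cF_D\,.
\]
This matrix is nilpotent on the range of $\Phi_\omega$, so it has spectrum $\{0,1\}$ and $\cX=\ker(A-I)$. With $\cV=\Phi_\omega(\cF_0)$ and $V=\Phi_\omega|_{\cF_0}$, we get an instance whose evaluation map agrees with $\Phi_\omega$ on $\cF_D$. As $r\geq d$, we have $\pi(\cF_0)=\C^d$; that is, $\cX\cap\cV^\perp=\{0\}$.

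Let $d\leq k\leq N$. The subspace $\cK_k$ contains the vectors $\Phi_\omega(g_\ell)=(x_\ell,Eg_\ell,0)$ for $k-d<\ell\leq k$. The $Eg_\ell$ are mutually orthogonal and have norm $\eps^\ell$. By Eq.~\eqref{eq tan},
\[
\tan\theta_d(\cX,\cK_k)\leq\eps^{k-d+1}\,.
\]
We claim that for some $\omega$, every $b$-expansion satisfies Eq.~\eqref{eq hard} for some $d\leq k\leq N$. Otherwise Lemma \ref{lem penalty} applies with $\eta_k=M\eps^{k-d+1}$, and gives a $b$-chain and maps $G_k$. Since $\ker H=\spn\{g_1,\dots,g_N\}$, an element of $\ker H$ of degree $\ell$ has as leading term a nonzero multiple of $g_\ell$. Define
\[
\sigma_\ell=\min\{t:\ \cU_t\cap\ker H\text{ contains a polynomial of degree }\ell\}\quad\text{for}\quad\ell\in\I_N\,.
\]
We check the two properties in Proposition \ref{pro deadlines}.

Let $p=G_kx=\sum_{\ell\leq N}\alpha_\ell\,g_\ell$. The bound $\|Ep\|\leq\eta_k\|x\|$ gives $|\alpha_\ell|\leq M\eps\,\|x\|$ for $\ell\leq k-d$. If $\deg p\leq k-d$, it follows that $\|x\|=\|\pi p\|\leq NM\eps\,\|x\|=\|x\|/2$, so $x=0$. Thus the range of $G_k$ is a $d$-dimensional subspace of $\cU_{t_k}\cap\ker H$ whose nonzero elements have degree greater than $k-d$. A basis of it in echelon form with respect to $g_1,\dots,g_N$ has $d$ different degrees. This proves (a).

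Let $|J|\leq r$. We may assume that $J\neq\emptyset$ and that $\sigma_\ell<\infty$ for $\ell\in J$. Choose $p_\ell\in\cU_{\sigma_\ell}$ with leading term $g_\ell$. The minor formed by the first $|J|$ rows of $[\,p_\ell\,]_{\ell\in J}$ has degree exactly $\sum_{\ell\in J}\ell$, because the corresponding coefficient is a Vandermonde determinant. Now Lemma \ref{lem minors} proves (b). This contradicts the choice of $N$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo herm}]
By Proposition \ref{pro kappa} there is $m\geq\max\{b,d\}$ with $c<\kappa(m,d,b)$. Choose $r_0\geq m$ such that Proposition \ref{pro deadlines}, with additive constant $1$, holds for all $N\geq r_0$. Let $r\geq r_0$ and $C,M,\delta$ be given. Fix an integer $L\geq\max\{C,1\}$, and set
\[
t_k=\lfloor cLk+C\rfloor\quad\text{and}\quad D=\max\{Lr,t_r\}\,.
\]
Choose distinct $\mu_1,\dots,\mu_{D+1}\in(0,\delta)$. For $\ell\in\I_r$ let
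\[
\phi_\ell(z)=\prod_{i=1}^{L\ell}\frac{z-\mu_i}{1-\mu_i}\quad\text{and}\quad\beta_\ell=\Big(\sum_{i>L\ell}|\phi_\ell(\mu_i)|^2\Big)^{1/2}>0\,.
\]
Denote the coordinates of $p\in\cF_D$ by $p^1,\dots,p^r\in\C[z]$. For some $\eps\in(0,1)$, to be fixed below, define
\[
\pi p=\sum_{\ell=1}^rp^\ell(1)\,x_\ell\,,\qquad
Ep=\big(\eps^\ell\beta_\ell^{-1}\,p^\ell(\mu_i)\big)_{\ell\in\I_r,\ i>L\ell}\,,\qquad
Hp=\big(p^\ell(\mu_i)\big)_{\ell\in\I_r,\ i\leq L\ell}\,.
\]
There are $D+1$ nodes, so $\ker E\cap\ker H=\{0\}$. Let $A$ be the diagonal matrix that is the identity on $\cX=\C^d$ and has entry $\mu_i$ at the coordinate $(\ell,i)$. With $\Phi_\omega$ as in Eq.~\eqref{eq penalty}, we have $\Phi_\omega(zp)=A\,\Phi_\omega(p)$ for $p\in\cF_{D-1}$. Hence $\cV=\Phi_\omega(\cF_0)$ defines an instance whose evaluation map agrees with $\Phi_\omega$ on $\cF_D$. Again $\pi(\cF_0)=\C^d$, so $\cX\cap\cV^\perp=\{0\}$.

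Observe that $p\in\ker H$ if and only if $\phi_\ell$ divides $p^\ell$ for every $\ell$. By Lagrange interpolation at the nodes $\mu_i$, there is $B\geq1$, independent of $\eps$, such that
\begin{equation}\label{eq lagrange}
|p^\ell(1)|\leq B\,\eps^{-\ell}\,\|Ep\|\quad\text{for}\quad p\in\ker H\,,\ \ell\in\I_r\,.
\end{equation}
We fix $\eps=1/(2BMr)$.

Let $d\leq k\leq r$, and let $e_1,\dots,e_r$ be the canonical basis of $\C^r$. The subspace $\cK_{Lk}$ contains $\Phi_\omega(\phi_\ell\,e_\ell)=(x_\ell,E(\phi_\ell\,e_\ell),0)$ for $k-d<\ell\leq k$. The vectors $E(\phi_\ell\,e_\ell)$ are mutually orthogonal and have norm $\eps^\ell$. Therefore
\[
\tan\theta_d(\cX,\cK_{Lk})\leq\eps^{k-d+1}\,.
\]
We claim that for some $\omega$, every $b$-expansion satisfies Eq.~\eqref{eq hard} at one of the depths $Lk$, with $d\leq k\leq r$. Otherwise Lemma \ref{lem penalty} applies with $\eta_k=M\eps^{k-d+1}$, and gives a $b$-chain and maps $G_k$.

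If $p=G_kx$, then Eq.~\eqref{eq lagrange} gives $\sum_{\ell\leq k-d}|p^\ell(1)|\leq rBM\eps\,\|x\|=\|x\|/2$. Since $\pi p=x$, the map $x\mapsto(p^\ell(1))_{\ell>k-d}$ is injective. So, if we regard $G_k$ as an $r\times d$ polynomial matrix, its rows with index $\ell>k-d$ have rank $d$ at $z=1$. Hence they also have rank $d$ over the field $\C(z)$.

Let $\cR_t\subset\C(z)^r$ be the span of $\cU_t\cap\ker H$ over $\C(z)$. Call the index of the last nonzero coordinate of a vector its \emph{pivot}, and define
\[
\sigma_\ell=\frac1L\,\min\{t:\ \cR_t\text{ contains a vector with pivot }\ell\}\quad\text{for}\quad\ell\in\I_r\,.
\]
Column elimination in $G_k$ yields $d$ vectors of $\cR_{t_k}$ with different pivots, all greater than $k-d$. Since $t_k/L\leq ck+1$, property (a) of Proposition \ref{pro deadlines} holds with $N=r$ and additive constant $1$.

To prove (b), let $J\subset\I_r$ be nonempty, with $\sigma_\ell<\infty$ for $\ell\in J$. Choose $q_\ell\in\cR_{L\sigma_\ell}$ with pivot $\ell$. The rows of $[\,q_\ell\,]_{\ell\in J}$ indexed by $J$ form a triangular matrix with nonzero diagonal. Each $q_\ell$ is a combination, over $\C(z)$, of elements of $\cU_{L\sigma_\ell}\cap\ker H$. By the multilinearity of the determinant, there are $p_\ell\in\cU_{L\sigma_\ell}\cap\ker H$ such that the minor of $[\,p_\ell\,]_{\ell\in J}$ with rows $J$ is nonzero. This minor is divisible by $\prod_{\ell\in J}\phi_\ell$. Lemma \ref{lem minors}, applied at time $Lt$, then gives
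\[
L\sum_{\ell\in J}\ell\leq b\,Lt+\sum_{\ell\in J}(L\sigma_\ell-Lt)_+\,,
\]
which is (b). This contradicts the choice of $r_0$, and the claim follows.
\end{proof}

\begin{rem}
The multiple eigenvalues in these constructions are not essential. Both claims involve finitely many strict inequalities between angles of images of subspaces of $\cF_D$, and the evaluation map is injective on $\cF_D$. These angles depend continuously on the instance and on the chain, and the set of chains is compact by Lemma \ref{lem chains}. Hence all sufficiently close instances are also $(c,C,M)$-hard. \EOE
\end{rem}

\section{Examples}\label{sec exa}

The step-wise optimal sequence of \cite[Algorithm 3.1]{AMS} is given by
\[
\cV_t=\cV_{t-1}+P_{\cS_t}(\cX)\,,\quad\text{where}\quad\cS_t=\cV_{t-1}+A(\cV_{t-1})\,.
\]
Our first example shows that it satisfies no estimate $\tau(k)\leq c\,k+C$ with constants depending only on $r$ and $d$.

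\begin{exa}
Let $d=b=1$, $r=2$ and $n=m+2$, with $m\geq3$. Denote the canonical basis of $\C^n=\C^m\oplus\C^2$ by $e_1,\dots,e_m,w_1,w_2$. Let $\Gamma$ be the Laplacian matrix of the path with $m$ vertices. It is tridiagonal and positive semi-definite, and its kernel is spanned by $x=m^{-1/2}(e_1+\dots+e_m)$. Set $u=e_1-m^{-1/2}x$, which is orthogonal to $x$, and
\[
A=(-\Gamma)\oplus\begin{pmatrix}-2&1\\1&-2\end{pmatrix}+\eta\,(u\,w_2^*+w_2\,u^*)\,,\qquad\cX=\C x\,,\qquad\cV=\spn\{e_1,w_1\}\,.
\]
Then $Ax=0$, and for small $\eta>0$ the number $0$ is the largest eigenvalue of the Hermitian matrix $A$ and is simple. Multiplying first $w_1$ and then $w_2$ by $A$, we capture $u$, and hence $x$, in two steps.

The step-wise optimal sequence, however, satisfies $\cV_t\subset\spn\{e_1,\dots,e_{t+1},w_1\}$ for $t<m$. Indeed, if this holds for $t-1$, then $\cS_t\subset\spn\{e_1,\dots,e_{t+1},w_1,w_2\}$. The vectors $w_1,w_2$ belong to $\cS_t$ and are orthogonal to $x$, so they are orthogonal to $P_{\cS_t}x$. This completes the induction. Consequently
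\[
\cos^2\theta_1(\cX,\cV_t)\leq\frac{t+1}{n-2}\qquad\text{and}\qquad\tau(2)\geq n-3\,.
\]
The useful direction $w_2$ is available at every step, and it is always discarded because it brings no immediate gain. \EOE
\end{exa}

\begin{exa}
For $b=d$, the substitution $\xi=\zeta^d$ in Eq.~\eqref{eq kappa} shows that the optimal factor depends only on $r/d$:
\[
\kappa(r,d,d)=\inf_{0<\xi<1}\ \frac{1-\xi^{r/d}}{\xi\,(1-\xi)}\,.
\]
Some values, rounded to three decimals, are
\[
\begin{array}{c|ccccccc}
r/d&1&2&3&4&6&9&12\\ \hline
\kappa&1&2&3&3.611&3.925&3.992&3.999
\end{array}
\]
The last four columns correspond to the parameters $d=5$ and $r=20,30,45,60$ used in \cite[Section 5]{AMS}. \EOE
\end{exa}

\section{Appendix: some technical results}\label{sec app}

\subsection{Chains of vector polynomials}\label{sec app chains}

\begin{proof}[Proof of Lemma \ref{lem chains}]
If $\cU_t=\cU_{t-1}+z\cZ_t$ as in item 1, then $S(\cU_t)=S(\cU_{t-1})+\cZ_t\subset\cU_{t-1}$, by induction starting from $S(\cU_0)=\{0\}$. Conversely, given a $b$-chain, write $\cU_t=\cU_{t-1}+\cN$ with $\dim\cN\leq b$ and set $\cZ_t=S(\cN)$. Since $p=p(0)+z\,Sp$ and $\cF_0\subset\cU_{t-1}$, we get $\cU_t=\cU_{t-1}+z\cZ_t$. The inclusions in item 1 follow by iterating $\cU_t\subset\cU_{t-1}+z\,\cU_{t-1}$.

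By item 1, the image of a $b$-chain is a $b$-expansion with $\cW_t=\Phi(\cZ_t)$. Conversely, if $\Phi(\cU_{t-1})=\cV_{t-1}$, then $\cW_t$ is the image of a subspace $\cZ_t\subset\cU_{t-1}$ of the same dimension, and $\cU_t=\cU_{t-1}+z\cZ_t$ has image $\cV_t$. This proves item 2.

The orthogonal projections on the finite-dimensional space $\cF_t$ form a compact set. A diagonal argument gives a subsequence along which they converge for every $t$. For each $t$, their ranks are eventually equal to the rank of the limit. The inclusions that define a chain are preserved under limits. This proves item 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem schedule}]
Let $u_j\in\C^r$ be the coefficient of $z^{k_j}$ in $p_j$. Assume first that any $r$ of the vectors $u_j$ are linearly independent. For $j\geq0$ and $0\leq h\leq k_j$ let $p_{j,h}=S^{k_j-h}p_j$, whose leading term is $z^hu_j$. Define
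\[
\cU_t=\cF_0+\spn\{p_{j,h}:\ j\geq0,\ \ 1\leq h\leq k_j,\ \ s_j+h\leq t\}\,.
\]
These subspaces increase, $\cU_0=\cF_0$ and $p_j\in\cU_{T_j}$. Since $Sp_{j,h}=p_{j,h-1}$ and $p_{j,0}\in\cF_0$, we also have $S(\cU_t)\subset\cU_{t-1}$. It remains to bound the growth of the dimension.

Consider a generator $p_{j,h}$ of $\cU_t$ with $h\leq k_{j-r}$; in particular, $j\geq r$. If $j-r\leq i<j$ and $1\leq h'\leq h$, then $h'\leq k_i$ and $s_i+h'\leq t$, so $p_{i,h'}$ is also a generator of $\cU_t$. Since $u_{j-r},\dots,u_{j-1}$ is a basis of $\C^r$, these generators together with $\cF_0$ span $\cF_h$, which contains $p_{j,h}$. By induction on $j$, the space $\cU_t$ is therefore spanned by $\cF_0$ and the generators with $h>k_{j-r}$.

Among these, the ones that are not generators of $\cU_{t-1}$ have $h=t-s_j$. By Eq.~\eqref{eq handover}, the condition $k_{j-r}<t-s_j\leq k_j$ reads
\[
T_{j-b}<t\leq T_j\,.
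\]
It cannot hold for both $j$ and $j'\geq j+b$, since then $t\leq T_j\leq T_{j'-b}<t$. So it holds for at most $b$ indices $j$, and $(\cU_t)_{t\geq0}$ is a $b$-chain.

In the general case, let $\nu\in\N$. Perturb $u_0,u_1,\dots$ in turn, each by less than $1/\nu$, so that any $r$ of them become independent. This is possible because each one only has to avoid finitely many proper subspaces. The first part gives a $b$-chain for each $\nu$. By Lemma \ref{lem chains} a subsequence converges to a $b$-chain, and the limit satisfies $p_j\in\cU_{T_j}$ for every $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem minors}]
Once the rows are fixed, the minor is an alternating multilinear function of the columns. We first show, by induction on the integer $t$, that its degree is at most $bt$ when all the columns lie in $\cU_t$. This is clear for $t=0$. By Lemma \ref{lem chains}, $\cU_t$ is spanned by $\cU_{t-1}$ and $zw_1,\dots,zw_b$, for some $w_i\in\cU_{t-1}$. So we may assume that each column either lies in $\cU_{t-1}$ or is one of the $zw_i$, and that no $zw_i$ is repeated. After extracting at most $b$ factors $z$, all the columns lie in $\cU_{t-1}$. This completes the induction.

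For the given columns and an integer $t\geq0$, Lemma \ref{lem chains} shows that $p_i$ is a sum of terms $z^hw$ with $w\in\cU_t$ and $0\leq h\leq(t_i-t)_+$. Multilinearity then gives the stated bound for integer $t$. Its right-hand side is an affine function of $t$ between consecutive integers, so the bound holds for all real $t\geq0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem penalty}]
For each $\omega$, lift the given expansion to a $b$-chain $(\cU^\omega_t)_{t\geq0}$. Then $\cU_{t_k}^\omega\subset\cF_D$, where $\Phi_\omega$ is injective. By Eq.~\eqref{eq tan}, there are linear maps $G_k^\omega:\C^d\to\cU^\omega_{t_k}$ such that $\pi\,G_k^\omega=I$ and
\[
\|E\,G_k^\omega x\|^2+\omega^2\,\|H\,G_k^\omega x\|^2\leq\eta_k^2\,\|x\|^2\quad\text{for}\quad x\in\C^d\,.
\]
Since $\ker E\cap\ker H=\{0\}$, these maps are bounded uniformly in $\omega$. Moreover, $HG_k^\omega\to0$ as $\omega\to\infty$. Pass to a subsequence along which the chains and all the maps $G_k^\omega$ converge. The limits have the required properties.
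\end{proof}

\subsection{Matching principal angles one vector at a time}\label{sec app lag}

\begin{proof}[Proof of Lemma \ref{lem lag}]
We use the following fact:
\begin{equation}\label{eq project}
\cE\subset\cS\quad\text{and}\quad P_\cS(\cX)\subset\cM\subset\cS\quad\implies\quad\cE\preceq P_\cM(\cE)\,.
\end{equation}
Indeed, let $x\in\cX$ and let $v\in\cE$ be a unit vector. By Eq.~\eqref{eq same}, $\langle v,x\rangle=\langle v,P_\cS x\rangle=\langle P_\cM v,x\rangle$. Since $\|P_\cM v\|\leq1$, we get $|\langle v,x\rangle|\leq\|P_{P_\cM(\cE)}\,x\|$, and we take the maximum over $v$.

We now construct flags $\cE_{j,0}\subset\cE_{j,1}\subset\dots\subset\cE_{j,d}\subset\cS_j$, for $j\geq-1$, in which $\dim\cE_{j,i}\leq\dim\cE_{j,i-1}+1$. The space $\cE_{j,1}$ contains the vectors chosen so far, and the later members of the flag are a provisional plan for the next $d-1$ choices. Start with $\cS_{-1}=\cV$ and $\cE_{-1,i}=\cV$ for all $i$. For $j\geq0$ set
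\[
\cE_{j,0}=\cE_{j-1,1}\quad\text{and}\quad\cM_j=\cE_{j,0}+P_{\cS_j}(\cX)\subset\cS_j\,.
\]
For $i=1,\dots,d$ in turn, choose $\cE_{j,i}$ such that
\[
\cE_{j,i-1}\subset\cE_{j,i}\subset\cM_j\,,\qquad\dim\cE_{j,i}=\min\{\dim\cE_{j,i-1}+1,\ \dim\cM_j\}\,,
\]
and, if $i<d$, such that
\begin{equation}\label{eq plan}
P_{\cM_j}(\cE_{j-1,i+1})\subset\cE_{j,i}\,.
\end{equation}
This is possible: Eq.~\eqref{eq plan} holds for $i=0$, and if it holds for $i-1$, then the subspace $\cE_{j,i-1}+P_{\cM_j}(\cE_{j-1,i+1})$ of $\cM_j$ has dimension at most $\dim\cE_{j,i-1}+1$.

Since $\dim\cM_j\leq\dim\cE_{j,0}+d$, we have $\cE_{j,d}=\cM_j$. By Eqs.~\eqref{eq project} and \eqref{eq plan}, $\cE_{j-1,i+1}\preceq\cE_{j,i}$ for $0\leq i<d$. Together with Eq.~\eqref{eq same}, this gives
\[
\cS_j\preceq\cE_{j,d}\preceq\cE_{j+1,d-1}\preceq\dots\preceq\cE_{j+d-1,1}\,.
\]
Finally, $\cE_{j,1}=\cE_{j-1,1}+\C y_j$ for some $y_j\in\cS_j$, possibly zero. Hence $\cE_{j+d-1,1}=\cV+\spn\{y_0,\dots,y_{j+d-1}\}$.
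\end{proof}

\subsection{Linear inequalities for sequences}\label{sec app seq}

The next lemma is a form of the principle, due to Gal \cite{Gal80}, that geometric sequences are extremal in minimax problems of this kind. We include a proof, modeled on that of Pringsheim's theorem.

\begin{lem}\label{lem series}
Let $\psi$ be a real polynomial that is positive on $[0,1]$, and let $F$ be a formal power series with non-negative coefficients. If only finitely many coefficients of $\psi F$ are positive, then the radius of convergence $\varrho$ of $F$ is greater than $1$.
\end{lem}

\begin{proof}
Write $\psi F=Q-G$, where $Q$ is a real polynomial and $G$ has non-negative coefficients. Let $\zeta\in[0,1]$ be such that $\zeta=0$ or $\zeta<\varrho$. We use a subscript $k$ for the $k$-th Taylor coefficient at $\zeta$, taken formally if $\zeta=0$. Then $F_k\geq0$ and $G_k\geq0$, so
\[
\psi(\zeta)\,F_k\leq Q_k-\sum_{i=1}^k\psi_i\,F_{k-i}\,.
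\]
The numbers $1/\psi(\zeta)$, $|Q_k|$ and $|\psi_i|$ are bounded uniformly in $k$, $i$ and $\zeta\in[0,1]$. Hence $F_k\leq B\,(1+\sum_{i<k}F_i)$ for some $B$ independent of $k$ and $\zeta$. By induction, $1+\sum_{i\leq k}F_i\leq(1+B)^{k+1}$. Let $\eta=1/(2+2B)$. Rearranging a series of non-negative terms, we obtain
\[
F(\zeta+\eta)=\sum_{k\geq0}F_k\,\eta^k<\infty\,,
\]
so $\varrho\geq\zeta+\eta$. The choice $\zeta=0$ shows that $\varrho>0$. If $\varrho\leq1$, then letting $\zeta$ increase to $\varrho$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro deadlines}]
Suppose that such numbers exist for infinitely many $N$. Extend each list by $\sigma_\ell=\infty$ for $\ell>N$, and take a subsequence that converges in $[0,\infty]$ for every $\ell$. Property (b) passes to the limit. With $|J|=1$ and $t=0$ it says that $\ell\leq\sigma_\ell$. So, for fixed $k$, the indices in (a) belong to a finite set that does not depend on $N$, and (a) also passes to the limit. Set $C'=C+cd$. We have obtained a sequence $(\sigma_\ell)_{\ell\in\N}$ that satisfies (b) for all $J\subset\N$ with $|J|\leq m$, and such that
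\begin{equation}\label{eq supply}
\text{for each integer }h\geq0\text{, at least }d\text{ indices }\ell>h\text{ satisfy }\sigma_\ell\leq c\,h+C'\,.
\end{equation}

We construct sets $\Lambda_j\subset\N$ with $d$ elements each. Let $\Lambda_0$ consist of $d$ indices with $\sigma_\ell\leq C'$. For $j\geq1$ let
\[
h_j=\min\Lambda_{j-1}\quad\text{and}\quad\gamma_j=c\,h_j+C'\,.
\]
Only $d-1$ elements of $\Lambda_{j-1}$ exceed $h_j$. By Eq.~\eqref{eq supply}, there is $\ell_j\notin\Lambda_{j-1}$ with $\ell_j>h_j$ and $\sigma_{\ell_j}\leq\gamma_j$. Let $\Lambda_j$ be obtained from $\Lambda_{j-1}$ by replacing $h_j$ with $\ell_j$. Then $1\leq h_1<h_2<\cdots$, and every element of $\Lambda_j$ exceeds $h_j$. Moreover, for $i\in\I_d$, the $i$-th smallest element of $\Lambda_j$ is at least $h_{j+i}$. This is because one of the $i$ smallest elements of $\Lambda_j$ still belongs to $\Lambda_{j+i-1}$.

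For $j\geq m$ we apply (b) to
\[
J=\Lambda_j\cup\{h_{j-i}:\ 0\leq i<m-d\}\quad\text{and}\quad t=\gamma_{j-b+1}\,.
\]
The set $J$ has $m$ elements and is contained in $\Lambda_0\cup\{\ell_1,\dots,\ell_j\}$. Its elements other than $\ell_{j-b+1},\dots,\ell_j$ satisfy $\sigma_\ell\leq t$. Therefore
\[
\sum_{i=0}^{m-1}h_{j+d-i}\ \leq\ \sum_{\ell\in J}\ell\ \leq\ b\,t+\sum_{i=0}^{b-1}(\gamma_{j-i}-t)\ =\ c\sum_{i=0}^{b-1}h_{j-i}+b\,C'\,.
\]
Fix $c<c'<\kappa(m,d,b)$. Since $h_j\to\infty$, for all large $j$ we get
\[
\sum_{i=0}^{m-1}h_{j+d-i}-c'\sum_{i=0}^{b-1}h_{j-i}\leq0\,.
\]
The left-hand side is the coefficient of $\zeta^{j+d}$ in $\psi F$, where
\[
\psi(\zeta)=[m]_\zeta-c'\,\zeta^d\,[b]_\zeta\quad\text{and}\quad F(\zeta)=\sum_{j\geq1}h_j\,\zeta^j\,.
\]
By Eq.~\eqref{eq kappa} and since $\psi(0)=1$, the polynomial $\psi$ is positive on $[0,1]$. Lemma \ref{lem series} then shows that $F$ converges at $\zeta=1$. This is impossible, because $h_j\geq1$ for all $j$.
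\end{proof}

\end{document}
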